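# CAUSAL PARTIAL SEPARABILITY REVISITED: AN ELEMENTARY PROOF OF FUNCTIONAL DAG RECOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Causal Partial Separability (CPS) reduces the learning of a directed acyclic graph (DAG) from multivariate functional data to a family of scalar additive noise problems. Its main theorem states that the estimator cps-fDAG returns the true graph with probability tending to one. The existing argument rests on a third-order differential equation, on kernel regression rates that must hold over all orderings, and on a primal–dual witness. We replace each ingredient by a short direct calculation. Identifiability reduces to the fact that an affine function without zeros is constant. Ordering consistency follows by completing a square, because the hypotheses already limit the number of nodes. Edge recovery follows by subtracting two optimality inequalities. The proof allows the number of nodes and the truncation level to grow, and it weakens the original smoothness and tuning conditions.

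## 1 INTRODUCTION

In functional causal discovery, each node of a DAG carries a random curve. Anonymous (2027), hereafter *the source*, introduced CPS for this problem. The curves share an orthonormal basis, and their scores along each basis function follow a nonlinear Additive Noise Model (ANM). The estimator cps-fDAG learns the basis, orders the nodes by a residual independence score, and prunes edges by penalized kernel regression.

The main result of the source is its Theorem 5, which asserts exact recovery of the graph. It builds on identifiability (Lemma 1 and Theorem 3 there) and on ordering consistency (Theorem 4 there). Much of the work in that chain is imported. Identifiability uses the differential equation of Hoyer et al. (2008), and the regression and empirical process bounds over all $p!$ orderings are stated without derivation.

We prove the whole chain. The outside results we use are Bernstein's inequality, Weyl's inequality, and the fact that the Hilbert–Schmidt Independence Criterion (HSIC) detects dependence. Regularity conditions that the source leaves implicit are written out in Section 4 and discussed in Section 5. Our contributions are the following.

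- We prove identifiability using one derivative. Competing models may have arbitrary regression functions and noise laws.
- We show that the separation between valid and invalid orderings is $O(L/p)$, where $L$ is the truncation level. A crude deterministic regression bound therefore suffices.
- We prove edge recovery directly for every minimizer, with no empirical witness and no uniqueness argument. The lower bound required of the penalty level drops by a factor $\sqrt L$.

## 2 RELATED WORK

**Identifiability of scalar ANMs.** The standard route derives a third-order differential equation (Hoyer et al., 2008), classifies its solutions (Zhang & Hyvärinen, 2009), and reduces general graphs to pairs of nodes (Peters et al., 2014). Jakobsen et al. (2022) use this route to exclude a wider class of competing models for trees. The shortest argument we know is that of Rolland et al. (2022), who recognize sinks from the Hessian of the log-density. Their criterion excludes competitors with Gaussian noise, whereas a vanishing independence score leaves the noise law unspecified. We borrow their choice of a last child. Our Lemma 1 is a special case of the classical description of exponential families that are also location families (Ferguson, 1962; Borges & Pfanzagl, 1965), which goes back to Dynkin and Lindley. We prove that case directly. Related first-order identities appear in Xi et al. (2025).

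**Ordering and pruning.** The two-stage scheme follows Bühlmann et al. (2014). Stability of HSIC under estimated residuals was used by Mooij et al. (2016) and Pfister et al. (2018). Support recovery is usually proved by solving a restricted empirical problem and certifying its solution (Bach, 2008; Wainwright, 2009). We instead adapt the variational inequality of Grasmair et al. (2011), which is also related to Zhang & Zhang (2012).

**Functional data.** Partial separability is due to Zapata et al. (2022). Lee & Li (2022) and Li & Tan (2026) prove consistency of other functional DAG estimators under different assumptions. Our eigenfunction bound is the usual argument behind the theorem of Davis & Kahan (1970).

The model, the estimator and the recovery statement belong to the source. What we add is the proof.

## 3 CAUSAL PARTIAL SEPARABILITY

Let $X_1,\dots,X_p$ be square integrable random elements of $L^2(\mathcal T)$. Write $X_j=\sum_\ell\theta_{j\ell}\phi_\ell$ in an orthonormal basis $(\phi_\ell)_{\ell\ge1}$.

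**Definition 1.** *The process $\mathbf X$ satisfies CPS with DAG $\mathcal G_0$ if*
$$\theta_{j\ell}=\sum_{k\ne j} f_{jk\ell}(\theta_{k\ell})+\epsilon_{j\ell},\qquad \epsilon_{j\ell}\sim N(0,\tau_{j\ell}^2),\quad \tau_{j\ell}>0,\tag{1}$$
*where the noises are independent and each $f_{jk\ell}$ is either zero or differentiable and non-affine. The edge set $\mathcal E_0$ consists of the pairs $(k,j)$ for which the operator $\sum_\ell f_{jk\ell}(\langle\cdot,\phi_\ell\rangle)\phi_\ell$ is nonzero.*

The block graph $\mathcal G_\ell$ has edges $\mathcal E_\ell=\{(k,j):f_{jk\ell}\neq0\}$. By orthonormality, $\mathcal E_0=\bigcup_\ell\mathcal E_\ell$. Let $\mathcal S^0$ be the set of topological orderings of $\mathcal G_0$, and let $\sigma(-j)$ be the set of nodes preceding $j$ in an ordering $\sigma$.

**Lemma 1.** *Let $v,f,h:\mathbb R\to\mathbb R$ be differentiable, and let $q_t(x)=\exp\{v(x)+tf(x)-\Lambda(t)\}$ for some function $\Lambda$. If $q_t(x)=q_0(x-h(t))$ for all $x,t\in\mathbb R$, then $f$ is affine.*

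*Proof.* We may assume that $f$ is not constant. The hypothesis shows that $\Lambda$ is differentiable and that $\partial_t+h'(t)\partial_x$ annihilates $\log q_t(x)$:
$$f(x)-\Lambda'(t)+h'(t)\{v'(x)+tf'(x)\}=0.$$
Since $f$ is not constant, $h'(t)\ne0$. Hence
$$v'+tf'=a(t)f+b(t),\qquad a(t)=-1/h'(t)\neq0.$$
The left side is affine in $t$, and $f$ and $1$ are linearly independent, so $a$ is affine in $t$. It has no zero on $\mathbb R$, so it is constant. Comparing $t=1$ with $t=0$ gives $f'=b(1)-b(0)$. □

**Theorem 1.** *Suppose that CPS holds.*

*(a) Fix $\ell$ and $\sigma$. If for each $j$ there is a measurable $h_j$ such that $\theta_{j\ell}-h_j(\theta_{\sigma(-j),\ell})$ is independent of $\theta_{\sigma(-j),\ell}$, then $\sigma$ is a topological ordering of $\mathcal G_\ell$.*

*(b) The law of $\mathbf X$ determines $\mathcal G_0$, even if the basis is not given.*

Appendix A.1 proves this by applying Lemma 1 to the conditional density of the last node of $\sigma$.

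## 4 CONSISTENCY OF FUNCTIONAL DAG LEARNING

We observe $n$ independent copies of a CPS process. Its law, $p\ge2$, $L$ and the tuning parameters may all depend on $n$. The constants in the assumptions do not, and $C$ and $\lesssim$ depend only on those constants. Write $\mathbb E_n$ for the sample mean, $\|Y\|_n^2=\mathbb E_nY^2$, and
$$\delta=L^\eta\sqrt{\log(pL)/n},$$
with $\eta$ as in Assumption 1. We take $\mathcal E_0\ne\emptyset$, so that $\Delta_L$ and $\rho_L$ below are defined. Appendix A.4 also covers the empty graph.

**Kernels.** The regression kernel $\kappa$ has reproducing kernel Hilbert space $\mathcal H_\kappa$. Its feature map $\psi(x)=\kappa(x,\cdot)$ is bounded by a constant $K$ and is $K$-Lipschitz. The HSIC kernels are bounded by $K$, $K$-Lipschitz in each argument, and characteristic. For characteristic kernels, the HSIC of two variables is zero exactly when they are independent (Szabó & Sriperumbudur, 2018). All kernels are unchanged when both arguments change sign, so the signs of the estimated basis functions do not affect the estimated graph. Gaussian kernels meet all these conditions.

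### 4.1 SHARED SPECTRAL BASIS

Let $\mathcal H$ be the average of the covariance operators of $X_1,\dots,X_p$. The blocks are independent, so $\mathcal H\phi_\ell=\lambda_\ell\phi_\ell$, and we index the basis so that $\lambda_\ell$ decreases. Let $(\hat\lambda_\ell,\hat\phi_\ell)$ be the ordered eigenpairs of the sample version $\hat{\mathcal H}$. The estimated scores are $\hat\theta_{j\ell}=\langle X_j-\mathbb E_nX_j,\hat\phi_\ell\rangle$.

**Assumption 1.** *There are constants $\varsigma,M,\eta>0$ such that, for all $j$, $\ell$ and $u\in\mathbb R$,*
$$\mathbb Ee^{u\theta_{j\ell}}\le e^{u^2\varsigma^2\operatorname{Var}(\theta_{j\ell})/2},\qquad \sum_{\ell\ge1}\operatorname{Var}(\theta_{j\ell})\le M,\qquad \min_{\ell\le L}(\lambda_\ell-\lambda_{\ell+1})\ge L^{-\eta}.$$

The first inequality forces $\mathbb E\theta_{j\ell}=0$. The moments needed in all later regressions are collected in $Z(x,y)=\psi(x)\otimes(y,\psi(y))$, an element of $\mathcal H_\kappa\otimes(\mathbb R\oplus\mathcal H_\kappa)$.

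**Lemma 2.** *Suppose that Assumption 1 holds and $\delta\to0$. Choose signs so that $\langle\hat\phi_\ell,\phi_\ell\rangle\ge0$. There is a random variable $\zeta=O_p(\delta)$ such that, for all nodes $k,m$,*
$$\sum_{\ell\le L}\|\hat\theta_{k\ell}-\theta_{k\ell}\|_n^2\le\zeta^2,\qquad \sum_{\ell\le L}\big\|\mathbb E_nZ(\hat\theta_{k\ell},\hat\theta_{m\ell})-\mathbb EZ(\theta_{k\ell},\theta_{m\ell})\big\|^2\le\zeta^2.\tag{2}$$

The proof is in Appendix A.2. Given $\zeta$, our analysis of both regression stages is deterministic.

### 4.2 COMMON CAUSAL ORDERING

For a node $j$, a set $S\not\ni j$ and $g\in\mathcal H_\kappa^S$, put
$$Q_\ell(g)=\tfrac12\mathbb E\Big(\theta_{j\ell}-\sum_{k\in S}g_k(\theta_{k\ell})\Big)^2,\qquad \hat Q_\ell(g)=\tfrac12\Big\|\hat\theta_{j\ell}-\sum_{k\in S}g_k(\hat\theta_{k\ell})\Big\|_n^2.$$

**Assumption 2.** *We have $\mathcal E_0=\bigcup_{\ell\le L}\mathcal E_\ell$ and $f_{jk\ell}\in\mathcal H_\kappa$ for $\ell\le L$. There is a constant $B$ such that, for all $j$, $S$ and $\ell\le L$, the loss $Q_\ell$ has a minimizer $h$ with $\|h\|^2=\sum_k\|h_k\|^2\le B^2$.*

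Let $\hat h$ minimize $\hat Q_\ell(g)+\beta\|g\|^2$. For $S=\sigma(-j)$, define the residuals
$$\Gamma_{j\ell}=\theta_{j\ell}-\sum_{k\in S}h_k(\theta_{k\ell}),\qquad \hat\Gamma_{j\ell}=\hat\theta_{j\ell}-\sum_{k\in S}\hat h_k(\hat\theta_{k\ell}),$$
and the population score and separation
$$\mathcal S_L(\sigma)=\sum_{\ell\le L}\sum_j\operatorname{HSIC}(\Gamma_{j\ell},\theta_{\sigma(-j),\ell}),\qquad \Delta_L=\frac1p\min_{\sigma\notin\mathcal S^0}\mathcal S_L(\sigma).$$
The empirical score $\hat{\mathcal S}_L$ uses the usual HSIC V-statistic, evaluated at $\hat\Gamma$ and $\hat\theta$. Let $\hat\sigma$ be any minimizer of $\hat{\mathcal S}_L$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

*(a) $\mathcal S_L$ vanishes exactly on $\mathcal S^0$, and $0<\Delta_L\lesssim L/p$.*

*(b) Put $r=L(\delta/\beta+\sqrt\beta)$. If $r=o(\Delta_L)$, then*
$$\frac1p\max_\sigma|\hat{\mathcal S}_L(\sigma)-\mathcal S_L(\sigma)|=O_p(r)\qquad\text{and}\qquad\mathbb P\{\hat\sigma\in\mathcal S^0\}\to1.$$

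The upper bound in (a) is what makes (b) easy. It turns the hypothesis into $p\sqrt\beta\to0$, so losing a factor $p$ in the regression bound costs nothing. The proof is in Appendix A.3.

### 4.3 HIERARCHICAL EDGE PRUNING

Fix $j$ and $\sigma$, and put $S=\sigma(-j)$ and $A=\mathrm{PA}_{\mathcal G_0}(j)$. Now let $g=(g_k)_{k\in S}$ with $g_k=(g_{k\ell})_{\ell\le L}\in\mathcal H_\kappa^L$. Put $Q(g)=\sum_{\ell\le L}Q_\ell(g_{\cdot\ell})$, and define $\hat Q$ likewise. Their Hessian forms are
$$\|g\|_\Sigma^2=\sum_{\ell\le L}\mathbb E\Big(\sum_kg_{k\ell}(\theta_{k\ell})\Big)^2,\qquad \|g\|_{\hat\Sigma}^2=\sum_{\ell\le L}\Big\|\sum_kg_{k\ell}(\hat\theta_{k\ell})\Big\|_n^2.$$
For $\alpha\in(0,1]$, the penalty is
$$\Omega(g)=\sum_k\mathcal P(g_k),\qquad \mathcal P(g_k)=\alpha\|g_k\|+(1-\alpha)\sum_\ell\|g_{k\ell}\|\ \ge\ \|g_k\|.$$
With $\sigma=\hat\sigma$, let $\hat f$ be any minimizer of $\hat Q+\gamma\Omega$. The estimate $\hat{\mathcal E}$ contains $(k,j)$ when $\hat f_k\ne0$. We write $f=(f_{jk\ell})_{k\in S,\ell\le L}$ for the true functions, suppressing $j$. The signal strength $\rho_L$ is the minimum of $\mathcal P(f_k)$ over all $j$ and $k\in A$.

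**Assumption 3.** *There is a constant $\xi\in(0,1]$ such that, for all $j$ and $\sigma\in\mathcal S^0$, a minimizer $\bar f$ of $Q+\gamma\Omega$ among the $g$ supported on $A$ satisfies*
$$|\langle\nabla_kQ(\bar f),g_k\rangle|\le\gamma(1-\xi)\mathcal P(g_k)\qquad\text{for all }k\in S\setminus A\text{ and all }g_k.$$

**Assumption 4.** *There are constants $\mu>0$ and $s$ such that, for every $j$, we have $|A|\le s$ and $\|g\|_\Sigma^2\ge\mu\|g\|^2$ for all $g$ supported on $A$.*

**Remark 1.** The degree bound follows from the source's Assumption 4, which demands the Hessian bound at *every* sufficiently large truncation level. Indeed, suppose that $j$ has two parents $k,m$, and take a unit vector $g\in\mathcal H_\kappa$. The direction $(g,-g)$ in block $\ell$ gives $2\mu\le K^2\mathbb E(\theta_{k\ell}-\theta_{m\ell})^2$. The right side tends to zero as $\ell\to\infty$, so that assumption forces $|A|\le1$. We need the Hessian bound only at the level $L$ in use, which permits any fixed $s$.

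**Theorem 3 (main theorem).** *Suppose that Assumptions 1–4 hold. If $r=o(\Delta_L)$, $\delta=o(\gamma\xi)$ and $\gamma=o(\rho_L)$, then $\mathbb P\{\hat{\mathcal E}=\mathcal E_0\}\to1$.*

The proof is in Appendix A.4. The sample size condition of the source follows at once.

**Corollary 1.** *Under Assumptions 1–4, with $\beta=\delta^{2/3}$ and $\gamma=(\rho_L\sqrt L\,\delta/\xi)^{1/2}$, the ordering and the graph are recovered with probability tending to one whenever*
$$n\gg\max\Big\{\frac{L^{2\eta+6}}{\Delta_L^6},\frac{L^{2\eta+1}}{\xi^2\rho_L^2}\Big\}\log(pL).$$

*Proof.* The condition says that $r=2L\delta^{1/3}=o(\Delta_L)$ and $\sqrt L\delta/\xi=o(\rho_L)$. Since $\gamma$ is the geometric mean of $\sqrt L\delta/\xi$ and $\rho_L$, Theorems 2 and 3 apply. □

The Hessian has finite trace, so Assumption 4, here as in the source, requires $\mathcal H_\kappa$ to be finite-dimensional. The following variant, proved in Appendix A.5, has no such restriction. It is not needed for the main theorem.

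**Proposition 1.** *If the law of $\mathbf X$ and $L$ are fixed and $n^{-1/4}\ll\gamma\ll1$, then Theorem 3 holds without Assumption 4.*

## 5 COMPARISON WITH THE ORIGINAL STATEMENT

**Conditions weakened.** We do not use the third derivatives or the differential equation condition in the source's Lemma 1, nor its truncation tail bound. Our $r$ keeps two of the four terms of its rate $r_{n,p,L}$, so $r\le r_{n,p,L}$. Its pruning conditions are $\sqrt L\delta=o(\gamma\xi)$ and $\sqrt L\delta+\gamma=o(\rho_L)$, which imply ours.

**Conditions made explicit.** The properties of the HSIC kernels and correct specification are invoked in the source's proofs. Two further conditions are our reading of steps that it leaves implicit.

- The conditions on $\kappa$ justify passing from score errors, up to sign, to regression errors.
- The bound $B$ is what gives a ridge bias of order $\sqrt\beta$. We use it only for the uniform bound in Theorem 2(b). The wording of the source's Theorem 4 also allows that uniform bound to be read as a hypothesis, in which case $B$ is unnecessary.

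**Population and sample losses.** The source states Assumptions 3 and 4 for the sample loss at the true scores, but applies them to the population loss. Appendix A.4 covers both readings.

## 6 CONCLUSION

Identifiability and exact graph recovery under CPS follow from one first-order identity, one moment bound, and the optimality conditions of the two regressions. As in the source, the guarantee concerns a global minimizer of the ordering score. It does not cover the greedy search used in practice.

## A PROOFS

### A.1 PROOF OF THEOREM 1

(a) Drop the index $\ell$, and let $j$ be the last node of $\sigma$. It suffices to show that $j$ has no child, since we can then delete $j$ and use induction.

The joint density is positive. The conditional density of $\theta_j$, given that the other coordinates equal $z$, is
$$\pi(x_j\mid z)\ \propto\prod_{i=j\text{ or }i\text{ a child of }j}\exp\Big\{-\frac{(x_i-\sum_kf_{ik}(x_k))^2}{2\tau_i^2}\Big\}.$$
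The factor $i=j$ is Gaussian in $x_j$, and the others are at most one. By dominated convergence, $\pi$ and its mean $m(z)$ are continuous. The hypothesis makes these conditional laws translates of a single law for almost every $z$. By continuity, the centered density $\pi(\,\cdot+m(z)\mid z)$ is then the same for every $z$.

Suppose that $j$ has children, and let $c$ be the last of them in a topological ordering. Then $x_c$ occurs only in the factor $i=c$. Put $x_c=\tau_c^2t$ and hold the rest of $z$ fixed. Expanding the square in that factor gives
$$q_t(x):=\pi(x\mid z)=\exp\{v(x)+tf_{cj}(x)-\Lambda(t)\},$$
with $v$ differentiable. That factor has a bounded $t$-derivative, so we may differentiate under the integral, and the mean $m(t)$ is differentiable. By the previous paragraph, $q_t(x)=q_0(x-m(t)+m(0))$. Lemma 1 makes $f_{cj}$ affine, a contradiction.

(b) We claim that $\sigma\in\mathcal S^0$ exactly when $X_j-\mathbb E[X_j\mid X_{\sigma(-j)}]$ is independent of $X_{\sigma(-j)}$ for all $j$. If $\sigma\in\mathcal S^0$, this residual is the noise $\sum_\ell\epsilon_{j\ell}\phi_\ell$. Conversely, independence of the blocks shows that its $\ell$-th coordinate is $\theta_{j\ell}-\mathbb E[\theta_{j\ell}\mid\theta_{\sigma(-j),\ell}]$, so (a) applies in every block.

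Now take $\sigma\in\mathcal S^0$. A node $k\in\sigma(-j)$ is a non-parent of $j$ exactly when $\mathbb E[X_j\mid X_{\sigma(-j)}]$ is almost surely a function of $X_{\sigma(-j)\setminus\{k\}}$. Indeed, a nonzero $f_{jk\ell}$ is continuous and nonconstant, and $\theta_{k\ell}$ has a positive density given those other nodes. Both criteria involve only the law of $\mathbf X$. □

### A.2 PROOF OF LEMMA 2

We use Bernstein's inequality in the following form (Pinelis, 1994, Theorem 3.3). Let $U$ take values in a separable Hilbert space, with $(\mathbb E\|U\|^q)^{1/q}\le bq$ for all $q\ge2$. Then, for an absolute constant $c>0$ and all $t>0$,
$$\mathbb P\{\|\mathbb E_nU-\mathbb EU\|>bt\}\le2e^{-cn\min(t,t^2)}.$$
For $N$ such variables with $b\lesssim1$ and $\log N=O(n)$, a union bound gives
$$\max_U\|\mathbb E_nU-\mathbb EU\|=O_p\big(\sqrt{\log(2N)/n}\big).\tag{3}$$

By sub-Gaussianity, the $L^q$ norm of $\theta_{k\ell}^2$ is $\lesssim q\operatorname{Var}(\theta_{k\ell})$. Summing over $\ell$, the $L^q$ norm of $\|X_k\|^2$ is $\lesssim q$. With $D=\hat{\mathcal H}-\mathcal H$, (3) therefore gives
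$$\max_k\mathbb E_n\|X_k\|^2\le M+o_p(1),\qquad \max_k\|\mathbb E_nX_k\|+\|D\|_{\rm HS}=O_p(L^{-\eta}\delta).$$

Weyl's inequality states that $|\hat\lambda_\ell-\lambda_\ell|\le\|D\|_{\rm op}$. Hence, with probability tending to one, $|\hat\lambda_\ell-\lambda_m|\ge L^{-\eta}/2$ for all $\ell\le L$ and $m\ne\ell$. Since $(\hat\lambda_\ell-\lambda_m)\langle\hat\phi_\ell,\phi_m\rangle=\langle D\hat\phi_\ell,\phi_m\rangle$,
$$\sum_{\ell\le L}\|\hat\phi_\ell-\phi_\ell\|^2\le2\sum_{\ell\le L}\sum_{m\ne\ell}\langle\hat\phi_\ell,\phi_m\rangle^2\le8L^{2\eta}\|D\|_{\rm HS}^2=O_p(\delta^2).$$
The first bound in (2) follows by applying the Cauchy–Schwarz and Bessel inequalities to
$$\hat\theta_{k\ell}-\theta_{k\ell}=\langle X_k,\hat\phi_\ell-\phi_\ell\rangle-\langle\mathbb E_nX_k,\hat\phi_\ell\rangle.$$

For the second bound, the conditions on $\psi$ give
$$\|Z(x',y')-Z(x,y)\|\lesssim(1+|y|)|x'-x|+|y'-y|.$$
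By Cauchy–Schwarz and the first bound, replacing $\hat\theta$ by $\theta$ changes the vector $(\mathbb E_nZ(\hat\theta_{k\ell},\hat\theta_{m\ell}))_{\ell\le L}$ by $O_p(\delta)$, uniformly in $k,m$. Taking $x=y=0$ shows that $(Z(\theta_{k\ell},\theta_{m\ell})-Z(0,0))_{\ell\le L}$ has norm $\lesssim\|X_k\|+\|X_m\|$. Apply (3) to these $p^2$ vectors. □

We record two consequences. Since $\nabla_kQ_\ell(g)=\mathbb E[\psi(\theta_{k\ell})\{\sum_mg_m(\theta_{m\ell})-\theta_{j\ell}\}]$, the coefficients of the gradient and Hessian are components of $\mathbb EZ$. Thus (2) gives, simultaneously for all $j$, $S$ and $g$,
$$\|\nabla_k\hat Q(g)-\nabla_kQ(g)\|\le\zeta\Big(1+\sum_m\|g_m\|\Big),\qquad \big|\|g\|_{\hat\Sigma}^2-\|g\|_\Sigma^2\big|\le\zeta\Big(\sum_m\|g_m\|\Big)^2.\tag{4}$$
The same bounds hold in each single block.

### A.3 PROOF OF THEOREM 2

(a) For $\sigma\in\mathcal S^0$ the residuals are the noises, so $\mathcal S_L(\sigma)=0$. Conversely, if $\mathcal S_L(\sigma)=0$, then Theorem 1(a) makes $\sigma$ topological for every $\mathcal G_\ell$ with $\ell\le L$, and hence for $\mathcal G_0$. Thus $\Delta_L>0$.

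Adjacent transpositions connect all orderings, so some invalid ordering is one adjacent transposition away from a valid one. That transposition changes the predecessor sets of only two nodes. The score of the invalid ordering therefore has at most $2L$ nonzero terms, each bounded by a constant. Hence $p\Delta_L\lesssim L$.

(b) By (a), the hypothesis implies
$$p\sqrt\beta\to0,\qquad p\delta/\beta\to0.\tag{5}$$
In particular $\delta\to0$, so Lemma 2 applies, and $p+\log L=o(n)$.

*Residuals.* Fix $j,S,\ell$ and put $d=\hat h-h$. Since $\nabla Q_\ell(h)=0$ and $\sum_k\|h_k\|\le\sqrt pB$, (4) gives $\|\nabla\hat Q_\ell(h)\|\lesssim p\zeta$. Using $\nabla\hat Q_\ell(\hat h)=-2\beta\hat h$ and completing the square,
$$\begin{aligned}\Big\|\sum_kd_k(\hat\theta_{k\ell})\Big\|_n^2&=\langle\nabla\hat Q_\ell(\hat h)-\nabla\hat Q_\ell(h),d\rangle\\&=-\langle2\beta h+\nabla\hat Q_\ell(h),d\rangle-2\beta\|d\|^2\\&\le\frac{\|2\beta h+\nabla\hat Q_\ell(h)\|^2}{8\beta}\lesssim\beta+\frac{p^2\zeta^2}{\beta}.\end{aligned}$$
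Replacing $\hat\theta$ by $\theta$ in the residual of $h$ costs at most $(1+K\sqrt pB)\zeta$ in $\|\cdot\|_n$. Since $p\le\beta^{-1/2}$ eventually, by (5), we obtain for all $j,S,\ell$ at once
$$\|\hat\Gamma_{j\ell}-\Gamma_{j\ell}\|_n\lesssim\sqrt\beta+\zeta/\beta.$$

*Scores.* Empirical HSIC equals $n^{-2}\operatorname{tr}(UJVJ)$, where $U,V$ are the two Gram matrices and $J$ is the centering matrix. The entries of $JUJ$ and $JVJ$ are bounded by $4K$, and the kernels are Lipschitz. Passing from $(\hat\Gamma,\hat\theta)$ to $(\Gamma,\theta)$ therefore changes each term of the score by
$$\lesssim\|\hat\Gamma_{j\ell}-\Gamma_{j\ell}\|_n+\sqrt p\,\zeta\lesssim\sqrt\beta+\zeta/\beta.$$

The resulting term is $\|\mathbb E_n(a\otimes b)-\mathbb E_na\otimes\mathbb E_nb\|^2$, where $a,b$ are the bounded kernel features of $\Gamma_{j\ell}$ and $\theta_{S,\ell}$. Population HSIC is the same expression with $\mathbb E$ in place of $\mathbb E_n$. There are at most $pL2^p$ triples $(j,S,\ell)$. By (3) and (5), the two expressions differ uniformly by $O_p(\sqrt{(p+\log L)/n})=O_p(\delta/\beta)$.

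Summing the $pL$ terms proves the uniform bound. With probability tending to one, every score is then within less than $p\Delta_L/2$ of its population value, which forces $\hat\sigma\in\mathcal S^0$. □

### A.4 PROOF OF THEOREM 3

By Theorem 2 we may assume that $\hat\sigma\in\mathcal S^0$. Since $\delta\to0$ and $\delta=o(\gamma)$, we may also assume that $\zeta\le c\min(1,\gamma)$ for a sufficiently small constant $c$. The rest of the proof is deterministic and applies to every $j$.

By (4) and Assumption 4,
$$\|g\|_{\hat\Sigma}^2\ge(\mu-s\zeta)\|g\|^2\ge\tfrac\mu2\|g\|^2\qquad\text{for $g$ supported on }A.\tag{6}$$
Both $f$ and $\bar f$ are supported on $A$ and satisfy $Q(g)\le Q(0)\le M/2$. By the triangle inequality they have $\|g\|_\Sigma\le2\sqrt M$, so their norms are $\lesssim1$. Thus (4) gives
$$\|\nabla_k\hat Q(g)-\nabla_kQ(g)\|\lesssim\zeta\qquad\text{for }g\in\{f,\bar f\},\ k\in S.\tag{7}$$

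*No false edges.* Put $d=\hat f-\bar f$, $u=\|d\|_{\hat\Sigma}$ and $t=\sum_{k\notin A}\mathcal P(\hat f_k)$. Optimality of $\hat f$ gives
$$\langle\nabla\hat Q(\hat f),d\rangle+\gamma\Omega(\hat f)-\gamma\Omega(\bar f)\le0.$$
Optimality of $\bar f$ on $A$, together with Assumption 3 off $A$, gives
$$\langle\nabla Q(\bar f),d\rangle+\gamma\Omega(\hat f)-\gamma\Omega(\bar f)\ge\gamma\xi t.$$
Subtract, and use $u^2=\langle\nabla\hat Q(\hat f)-\nabla\hat Q(\bar f),d\rangle$ and (7):
$$u^2+\gamma\xi t\le\langle\nabla Q(\bar f)-\nabla\hat Q(\bar f),d\rangle\lesssim\zeta\sum_k\|d_k\|.\tag{8}$$
Here $\sum_k\|d_k\|\le t+\sqrt s\|d_A\|$, and (6) gives $\|d_A\|\lesssim\|d_A\|_{\hat\Sigma}\le u+Kt$. Hence $u^2+\gamma\xi t\le C\zeta(u+t)$. Since $C\zeta\le\gamma\xi$, we conclude that $u\le C\zeta$.

By Cauchy–Schwarz, $\|\nabla_k\hat Q(\hat f)-\nabla_k\hat Q(\bar f)\|\le Ku$. For $k\notin A$, stationarity under rescaling of $\hat f_k$, Assumption 3 and (7) now yield
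$$\gamma\mathcal P(\hat f_k)=-\langle\nabla_k\hat Q(\hat f),\hat f_k\rangle\le\{\gamma(1-\xi)+C\zeta+Ku\}\,\mathcal P(\hat f_k).\tag{9}$$
The factor in braces is less than $\gamma$, so $\hat f_k=0$.

*No missed edges.* The penalty is 1-Lipschitz in each single function $g_{k\ell}$, so optimality gives $\|\nabla_{k\ell}\hat Q(\hat f)\|\le\gamma$. Also $\nabla Q(f)=0$, so $\|\nabla_{k\ell}\hat Q(f)\|\lesssim\zeta$ by (7). The vector $e=\hat f_{\cdot\ell}-f_{\cdot\ell}$ is supported on $A$, and (6) in block $\ell$ gives
$$\tfrac\mu2\|e\|^2\le\langle\nabla\hat Q_\ell(\hat f_{\cdot\ell})-\nabla\hat Q_\ell(f_{\cdot\ell}),e\rangle\lesssim\gamma\|e\|.$$
Thus $\|\hat f_{k\ell}-f_{k\ell}\|\lesssim\gamma$ for all $k$ and $\ell$.

It remains to find one large block for each parent. The sum $\sum_kf_{k\ell}(\theta_{k\ell})=\theta_{j\ell}-\epsilon_{j\ell}$ has mean zero, so subtracting a constant can only increase its second moment. Assumption 4 therefore gives
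$$\mu\|f_{\cdot\ell}\|^2\le\mathbb E\Big(\sum_{k\in A}\{f_{k\ell}(\theta_{k\ell})-f_{k\ell}(0)\}\Big)^2\le K^2\|f_{\cdot\ell}\|^2\sum_{k\in A}\operatorname{Var}(\theta_{k\ell}).$$
Summed over $\ell$, these variances total at most $sM$. Hence at most $K^2sM/\mu$ blocks have $f_{\cdot\ell}\ne0$, and every parent $k$ has a block with $\|f_{k\ell}\|\gtrsim\mathcal P(f_k)\ge\rho_L$. Since $\gamma=o(\rho_L)$, we have $\hat f_{k\ell}\neq0$ in that block for large $n$. □

*The sample reading.* Suppose instead that Assumptions 3 and 4 hold, with probability tending to one, for the sample loss $Q^n$ at the true scores. The proof of Lemma 2 also gives (4) with $Q^n$ in place of $\hat Q$. So Assumption 4 passes to $Q$ with constant $\mu/2$. The oracle $\bar f$ is bounded as before, because $Q^n(0)\le M/2+o_p(1)$ uniformly in $j$. Since (4) holds for all $g$ at once, the argument for false edges applies with $\nabla Q^n(\bar f)$ in place of $\nabla Q(\bar f)$. The argument for missed edges is unchanged.

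*The empty graph.* If $\mathcal E_0=\emptyset$, every ordering is valid. The argument for false edges alone gives $\mathbb P\{\hat{\mathcal E}=\emptyset\}\to1$ whenever $\delta\to0$ and $\delta=o(\gamma)$.

### A.5 PROOF OF PROPOSITION 1

Again assume that $\hat\sigma\in\mathcal S^0$. Now $w=\Omega(f)$ is a constant and $\zeta=O_p(n^{-1/2})=o_p(\gamma^2)$. Since $f$ minimizes $Q$, we have $\Omega(\bar f)\le w$, so (7) still holds. Comparing the empirical objective at $\hat f$ and at $f$ gives
$$\tfrac12\|\hat f-f\|_{\hat\Sigma}^2+\gamma\Omega(\hat f)\le\gamma w+C\zeta\{\Omega(\hat f)+w\}.$$
With probability tending to one, this implies $\Omega(\hat f)\le3w$ and, by (4), $\|\hat f-f\|_\Sigma^2\lesssim\gamma\to0$.

If $\hat f_k=0$ while $f_{k\ell}\ne0$, then
$$\|\hat f-f\|_\Sigma^2\ge\mathbb E\operatorname{Var}\big(f_{k\ell}(\theta_{k\ell})\mid\theta_{S\setminus\{k\},\ell}\big)>0.$$
This bound takes only finitely many values as $j,S,k,\ell$ vary, so eventually no edge is missed. Finally, (8) gives $u^2\lesssim\zeta=o_p(\gamma^2)$, and (9) excludes false edges. □
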